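# THE TYPICAL OUTCOME OF PRAGMATIC STRUCTURING

Claude

*Autonomous unpublished manuscript*

The structuring process of an exponential family $\mathcal E$, introduced by Ay as a model of infomax learning, is the Fisher gradient flow of the Kullback–Leibler divergence from $\mathcal E$. We prove that every trajectory converges and that almost every limit is supported on at most $\dim\mathcal E+1$ states. The main results show that large systems essentially attain this bound. For $N$ binary units and a random initial distribution, the limit is spread over $\Theta(N)$ states and has multi-information $N\ln2-\ln N+O(1)$, although the global maximizers have only two states. For every binary interaction model of bounded order and dimension $d$, Gaussian initial log-probabilities lead to a limit with $d$ states, up to a power of $\ln N$.

*AMS subject classifications.* 62B11, 60K35, 82D30, 92B20.
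*Key words and phrases.* Information geometry, infomax principle, exponential family, gradient flow, random energy model.

## 1. Introduction.

**1.1. The motivation of the problem.** Infomax principles describe learning as the increase of an information measure. Ay [5] formalized this by the divergence $D_{\mathcal E}$ from a $d$-dimensional exponential family and by its gradient flow, the *structuring process*. He showed that projectable local maximizers have at most $d+1$ states. He obtained the same bound for the limit of a trajectory, provided that this limit exists, is projectable and is stable.

Subsequent work concentrated on the static problem. It includes optimality conditions [11], algorithms [3, 16], and small families whose closures contain the maximizers [6, 12]. These results do not say which distributions learning actually produces. We know of no earlier general convergence theorem for the process, and of no description of its outcome in a large system. These are the questions treated here.

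**1.2. An illustration with binary units.** For the family $\mathcal F$ of product distributions on $\{-1,1\}^N$, the divergence is the multi-information. Its maximum $(N-1)\ln2$ is attained exactly at the distributions $\frac12(\delta_x+\delta_{-x})$ [6]. For $N=2$, almost every trajectory finds one of them.

For large $N$ this almost never happens. The trajectory has the form
$$\gamma(t)(x)\propto p_0(x)^{e^t}e^{\theta(t)\cdot x}.$$
For random $p_0$, the first factor is a random energy model [7] that is cooled to temperature zero. By itself it would select a single state. The field $\theta$ acts against the states that are currently dominant. We show that it keeps a number of states proportional to $N$ in balance forever.

**1.3. The results.** Theorem 3.1 gives convergence for all exponential families and all initial points. It also gives Ay's bound for almost all initial points, without his three hypotheses. Theorems 3.3 and 3.4 are the main results. They show that the typical limit attains this bound up to a constant factor for $\mathcal F$, and up to logarithmic factors for all binary interaction models of bounded order. Thus the complexity of what is learned is set by the dimension of the model, even when the optimal distributions are much simpler. Section 3.3 draws consequences for the value reached and for the choice of parameter sets.

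## 2. Notation and preliminaries.

Let $\bar{\mathcal P}(\Omega)$ be the simplex of distributions on a finite set $\Omega$, let $\mathcal P(\Omega)$ be its interior and let $u$ be its centroid. We write $H$ for the entropy and $D$ for the Kullback–Leibler divergence. The Euclidean norms on $\mathbb R^\Omega$ and $\mathbb R^d$ are $\|\cdot\|$ and $|\cdot|$.

Let $\nu\in\mathcal P(\Omega)$ and $v:\Omega\to\mathbb R^d$, with $1,v_1,\dots,v_d$ linearly independent. The exponential family $\mathcal E$ consists of the distributions proportional to $\nu e^{\theta\cdot v}$. Put
$$m(p):=\mathbb E_p v,\qquad D_{\mathcal E}(p):=\inf_{q\in\mathcal E}D(p\|q).$$
The function $D_{\mathcal E}$ is continuous ([5], Lemma 4.2). A point $p$ is *projectable* if $m(p)$ is interior to the convex hull of $v(\Omega)$. In that case a unique $\pi(p)\in\mathcal E$ has mean $m(p)$. It depends smoothly on $m(p)$, and $D_{\mathcal E}(p)=D(p\|\pi(p))$. By [5], Proposition 3.1, the structuring process is
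$$\frac d{dt}\ln\gamma=\ln\gamma-\ln\pi(\gamma)-D_{\mathcal E}(\gamma),\qquad\gamma(0)=p_0\in\mathcal P(\Omega).\tag{2.1}$$

**MAIN EXAMPLE, PART 1.** Let $\Omega=\{-1,1\}^N$ and fix $n$. Let $\mathscr A$ be a collection of nonempty subsets of $\{1,\dots,N\}$, each of size at most $n$, that contains all singletons. The choice
$$\nu=u,\qquad v(x)=\Big(\prod_{i\in A}x_i\Big)_{A\in\mathscr A}$$
defines an *interaction model of order at most $n$*. Its dimension $d=|\mathscr A|$ lies between $N$ and $N^n$. The Ising model on any graph is an example. Taking all sets of size at most $n$ gives $\mathcal F^{(n)}$, and $\mathcal F^{(1)}=\mathcal F$.

We consider two random initial points. For the *uniform start*, $p_0$ is uniformly distributed on the simplex. For the *Gaussian start*, $p_0\propto e^{\sigma g}$, where the $g(x)$ are independent standard normal variables and $\sigma>0$ is fixed.

The abbreviation w.h.p. means "with probability tending to one as $N\to\infty$, uniformly in $\mathscr A$." Positive constants $c,C$ may change from line to line. In statements about large systems they depend at most on $n$ and $\sigma$.

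## 3. Results and applications.

The proofs are collected in Section 4.

### 3.1. Convergence for arbitrary exponential families.

**THEOREM 3.1.** *Let $\mathcal E$ be an exponential family of dimension $d$ and let $p_0\in\mathcal P(\Omega)$.*

(i) *The solution of (2.1) exists for all $t\ge0$, has finite Fisher length and converges to a point $p_\infty$.*

(ii) *There is $q\in\bar{\mathcal E}$ with $m(q)=m(p_\infty)$ and $p_\infty=e^{D_{\mathcal E}(p_\infty)}q$ on $\Sigma:=\operatorname{supp}p_\infty$. If $p_\infty$ is projectable, then $q=\pi(p_\infty)$.*

(iii) *The limit maximizes $\mathbb E_r\ln(p_0/\nu)$ among all distributions $r$ with $m(r)=m(p_\infty)$.*

(iv) *For $p_0$ outside finitely many hypersurfaces, the points $v(\omega)$, $\omega\in\Sigma$, are affinely independent. In particular, $|\Sigma|\le d+1$.*

Part (iii) resembles the central path property of Fisher flows with linear potentials [13]. Here, however, the constraints of the linear program are selected by the flow itself.

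**PROPOSITION 3.2.** *Let $p$ be projectable and locally maximal for $D_{\mathcal E}$ among the distributions with the same support. Then $\operatorname{supp}p_\infty=\operatorname{supp}p$ for all $p_0$ sufficiently close to $p$.*

### 3.2. The main results for large systems.

**THEOREM 3.3.** *Let $\mathcal E=\mathcal F$ on $\{-1,1\}^N$, with the uniform or the Gaussian start. W.h.p. the following statements hold.*

(i) *We have $\sum_xp_\infty(x)^2\le C/N$ and $N/C\le|\operatorname{supp}p_\infty|\le N+1$.*

(ii) *The multi-information satisfies $|D_{\mathcal F}(p_\infty)-(N\ln2-\ln N)|\le C$.*

(iii) *For every $r\ge2$, the limit has mass at most $C/\ln r$ outside the $rN$ most probable states of $p_0$.*

In particular, the initial points that lead to a global maximizer fill a vanishing fraction of the simplex.

**THEOREM 3.4.** *Let $\mathcal E$ be an interaction model of order at most $n$ and dimension $d$, with the Gaussian start. Then w.h.p.*
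$$\frac{c\,d}{(\ln N)^{7n}}\le e^{H(p_\infty)}\le|\operatorname{supp}p_\infty|\le d+1$$
*and*
$$N\ln2-C\ln^2N\le D_{\mathcal E}(p_\infty)\le N\ln2-\ln d+C\ln\ln N.$$

### 3.3. Some applications.

**MAIN EXAMPLE, PART 2.** There are distributions with $O(N^{\lfloor n/2\rfloor})$ states whose $n$-fold marginals are all uniform [4]. Their projection onto $\mathcal F^{(n)}$ is $u$, so
$$\max D_{\mathcal F^{(n)}}\ge N\ln2-\lfloor n/2\rfloor\ln N-C.$$
Since $D_{\mathcal F^{(n)}}\le N\ln2-H$, every global maximizer has entropy at most $\lfloor n/2\rfloor\ln N+C$. By Theorem 3.4, the typical limit has entropy $(n-o(1))\ln N$. It misses the maximum by at least $(\lceil n/2\rceil-o(1))\ln N$.

Ay asked for parameter sets that are compatible with structuring ([5], Section 3.4(ii)). For the global maximizers of binary multi-information, an exponential family of dimension five suffices [6]. The distributions that are actually learned need many more parameters.

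**COROLLARY 3.5.** *Suppose that the closure of a nonrandom exponential family $\mathcal E^*$ contains $p_\infty$ with probability at least $1/2$. For large $N$, we have $\dim\mathcal E^*\ge cN$ in the setting of Theorem 3.3, and $\dim\mathcal E^*\ge cd/(\ln N)^{7n}$ in that of Theorem 3.4.*

The required order of interaction nevertheless stays bounded.

**COROLLARY 3.6.** *For $\mathcal E=\mathcal F^{(n)}$ and almost every $p_0$, the limit lies in the closure of $\mathcal F^{(4n)}$.*

Finally, consider two units with arbitrary finite state sets. Identify $\Omega_1\times\Omega_2$ with the edges of a complete bipartite graph.

**COROLLARY 3.7.** *For mutual information and almost every $p_0$, the support of $p_\infty$ is a vertex-disjoint union of stars. If there are $k$ stars, each has mass $1/k$ and the mutual information is $\ln k$. Every vertex-disjoint union of stars whose edges cover all vertices occurs for a nonempty open set of initial points.*

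Thus, for $|\Omega_1|=|\Omega_2|\ge3$, the bijections seen in the simulations of [5] are not the only robust outcomes. The same graphs arise for a different learning rule in signaling games [8].

### 3.4. Some problems and comments.

(i) We do not prove that the typical limit is a local maximizer, nor that $|\operatorname{supp}p_\infty|/N$ converges in Theorem 3.3.

(ii) It is open whether the logarithmic factor in Theorem 3.4 can be removed. The Gaussian start is needed there only for Lemma 4.8.

(iii) The discrete iteration used for the simulations in [5] is not treated here.

## 4. Proofs.

### 4.1. The general statements.

We use Kurdyka's inequality ([9], Theorem 1). Let $f>0$ be a $C^1$ function on a bounded open Euclidean set, definable in an o-minimal structure. Then there are $\rho>0$ and an increasing $C^1$ function $\Psi$ with $\Psi(0+)=0$ such that $|\nabla(\Psi\circ f)|\ge1$ wherever $f<\rho$.

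**LEMMA 4.1.** *For each real $D_*$ there are such $\rho$ and $\Psi$ with the following property. A piece of a trajectory that starts at $p$ and satisfies $D_*-\rho<D_{\mathcal E}<D_*$ has Fisher length at most $\Psi(D_*-D_{\mathcal E}(p))$.*

PROOF. Consider $f(z)=D_*-D_{\mathcal E}(z^2/\|z\|^2)$ on the set of positive vectors with $1<\|z\|<3$ and $f(z)>0$. It is definable in the real exponential field, which is o-minimal [20]. The map $p\mapsto2\sqrt p$ is an isometry of the Fisher metric into a sphere, and $\nabla f$ is tangent to that sphere by homogeneity. Hence $\Psi(D_*-D_{\mathcal E}(\gamma))$ decreases at a rate at least equal to the Fisher speed of $\gamma$. □

PROOF OF THEOREM 3.1. (i) By (2.1), $\frac d{dt}\ln\gamma\ge\ln\gamma-\max D_{\mathcal E}$. So the boundary is not approached in finite time. If $\gamma$ is not constant, then $D_{\mathcal E}(\gamma)$ increases strictly to a limit $D_*$. Lemma 4.1 gives finite length, and hence convergence.

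(ii) The squared speed is $\mathbb E_\gamma(\ln(\gamma/\pi(\gamma))-D_{\mathcal E}(\gamma))^2$. It tends to zero along a sequence $t_j\to\infty$. Take for $q$ a limit point of $\pi(\gamma(t_j))$.

(iii) Suppose that $f\in\mathbb R^\Omega$ satisfies $\sum f=0$ and $\sum fv=0$. Then $f$ is orthogonal to $\ln(\pi(\gamma)/\nu)$, so (2.1) gives
$$\langle f,\ln(\gamma(t)/\nu)\rangle=e^t\langle f,\ln(p_0/\nu)\rangle.\tag{4.1}$$
The vector $f=r-p_\infty$ is nonnegative outside $\Sigma$. For this choice the left side is bounded above, and therefore $\langle f,\ln(p_0/\nu)\rangle\le0$.

(iv) For each set $S\subset\Omega$ with affinely dependent $v(\omega)$, $\omega\in S$, fix such a vector $f_S\ne0$ supported in $S$. If $\Sigma=S$, the left side of (4.1) is bounded. Hence $p_0$ lies on the hypersurface $\langle f_S,\ln(p_0/\nu)\rangle=0$. □

PROOF OF PROPOSITION 3.2. The function $D_{\mathcal E}+H$ is Lipschitz near $p$. Write a nearby point as $r=(1-\varepsilon)r'+\varepsilon r''$, with $r'$ supported on $\operatorname{supp}p$ and $r''$ outside it. Since $H(r)\ge(1-\varepsilon)H(r')+\varepsilon\ln(1/\varepsilon)$,
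$$D_{\mathcal E}(r)\le D_{\mathcal E}(r')-\varepsilon\ln(1/\varepsilon)+O(\varepsilon)\le D_{\mathcal E}(p).$$
Thus $p$ is a local maximizer in the whole simplex. As in [1], Lemma 4.1 with $D_*=D_{\mathcal E}(p)$ shows that $p_\infty\to p$ as $p_0\to p$. (A nearby positive point with value $D_*$ is stationary.) By Theorem 3.1(ii), the positive entries of $p_\infty$ are at least $\min\pi(p_\infty)$, which stays bounded away from zero. So the supports agree. □

### 4.2. Levels and temperature.

From now on $\mathcal E$ is an interaction model, $N$ is large, $L:=N\ln2$ and $\lambda:=\ln N$. We write $p_0\propto e^{y/T_0}$ with independent, identically distributed *levels* $y(x)$, chosen as follows.

- For the uniform start, $p_0\propto\xi$ with independent standard exponential variables $\xi(x)$. Put $\ell=L-\lambda$, $y=\ell\ln(\xi/\ell)$ and $T_0=\ell$.
- For the Gaussian start, define $b\sim\sqrt{2L}$ by $2^Ne^{-b^2/2}=Nb\sqrt{2\pi}$. Put $y=b(g-b)$ and $T_0=b/\sigma$.

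Let $x_r$ be the state of rank $r$ in the decreasing order of the levels. The enumeration $(x_r)$ is uniformly random and independent of the ordered levels. With $y_\pm$ the positive and negative parts of $y$, set
$$J:=1+y_-,\qquad K(p):=\mathbb E_pJ,\qquad T_1:=1+\frac{2\lambda}{\sqrt N},\qquad T_2:=1+\frac{\lambda}{\sqrt N}.$$
For a field $\varphi\in\mathbb R^d$ and a temperature $T>0$, define
$$p_{\varphi,T}\propto e^{(y+\varphi\cdot v)/T},\qquad F(\varphi,T):=T\ln\Big(\frac1N\sum_xe^{(y(x)+\varphi\cdot v(x))/T}\Big).$$
The Gibbs variational principle reads
$$F(\varphi,T)\ge\mathbb E_py+\varphi\cdot m(p)+T(H(p)-\lambda),\tag{4.2}$$
with equality for $p=p_{\varphi,T}$. Thus $F$ is convex, $\nabla_\varphi F=m$ and $\partial_TF=H-\lambda$.

Let $\Lambda(\theta)=\ln\mathbb E_ue^{\theta\cdot v}\ge0$, and let $\vartheta$ be the inverse of $\nabla\Lambda$. By (2.1), $\gamma\propto p_0^{e^t}e^{\theta\cdot v}$ with $d\theta/dt=\theta-\vartheta(m)$ and $\theta(0)=0$. In terms of $T=T_0e^{-t}$ and $\varphi=T\theta$,
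$$\gamma=p_{\varphi,T},\qquad \frac{d\varphi}{dT}=\vartheta(m),\qquad\varphi(T_0)=0.\tag{4.3}$$
The quantity
$$R(T):=L-D_{\mathcal E}(\gamma)=H(\gamma)+D(\pi(\gamma)\|u)$$
is nondecreasing in $T$. Since $D(\pi(\gamma)\|u)=m\cdot\vartheta(m)-\Lambda(\vartheta(m))$, along the process we have
$$\frac{dF}{dT}+\lambda=m\cdot\vartheta(m)+H(\gamma)\ge R.\tag{4.4}$$

**LEMMA 4.2.** (i) *The density of $y(x)$ at $a$ is at most $2Ne^{-a}/2^N$. For fixed $a$, $2^N\mathbb P(y(x)\ge a)\sim Ne^{-a}$.*

(ii) *We have $\mathbb E\sum_xe^{y(x)/T_1}\le e^{C\lambda^2}$ and $\mathbb E\sum_xe^{y(x)/T_2}1_{\{y(x)\le0\}}\ge e^{c\lambda^2}$.*

(iii) *W.h.p. $-N^2\le y\le2\lambda$, and*
$$\|y_+\|^2\le CN,\qquad\sum_xe^{-3J(x)/2}\le CN,\qquad F(0,T_1)\le C\lambda^2.$$
*In particular, $\ln(r/N)\le CJ(x_r)$ for all $r$.*

PROOF. The two densities, multiplied by $2^N$, are
$$N\exp\big(a/\ell-\ell(e^{a/\ell}-1)\big)\quad\text{and}\quad N\exp\big(-a-a^2/(2b^2)\big).$$
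This gives (i). For $T\in\{T_1,T_2\}$ and $\beta=\ell/T$, the corresponding values of $\mathbb E\sum e^{y/T}$ are
$$2^N\ell^{-\beta}\Gamma(\beta+1)=N^{O(1)}e^{\beta(T-1-\ln T)}\quad\text{and}\quad Nb\sqrt{2\pi}\,e^{b^2(1-1/T)^2/2}.$$
At least half of each comes from $y\le0$. In the first case this is Chebyshev's inequality for the Gamma$(\beta+1)$ law, because $\ell-\beta\ge c\lambda\sqrt N$. In the second case the tilted normal law has negative mean. This proves (ii).

W.h.p. $\min\xi\ge e^{-N}$, respectively $\min g\ge-2b$, which bounds $y$ from below. The bounds on $\max y$ and $F(0,T_1)$ follow from Markov's inequality. By (i), the two sums in (iii) have mean and variance $O(N)$. Finally, $re^{-3J(x_r)/2}\le CN$ because $J(x_r)$ is nondecreasing in $r$. □

**LEMMA 4.3.** *W.h.p. $|m(p_{0,T_2})|\le d^{-10}$ and $|\varphi(T_2)|\le d^{-10}$. Consequently,*
$$F(\varphi(T_2),T_2)\le C\lambda^2,\qquad R(T_2)\le H(p_{0,T_2})+1.\tag{4.5}$$

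PROOF. For $T\ge T_2$ put $X=e^{y/T}1_{\{y\le2\lambda\}}\le N^2$. By Lemma 4.2(ii), $Z:=\mathbb E\sum X\ge e^{c\lambda^2}$. If $|f|\le1$, then $\sum fX/Z$ has mean $\mathbb E_uf$ and variance at most $N^2/Z$. Apply Chebyshev's inequality to $f=1$, $v_A$ and $v_Av_B$, on a grid of mesh $d^{-25}$ in $1/T$, and interpolate using $|y|\le N^2$. W.h.p., for all $T\ge T_2$, the first and second moments of $v$ under $p_{0,T}$ are within $d^{-20}$ of those under $u$.

For $|\theta|\le d^{-10}$, Taylor expansion now shows that $m(p_{T\theta,T})$ and $\nabla\Lambda(\theta)$ are both within $Cd^{-18}$ of $\theta$. The Hessian of $\Lambda$ is at least $\frac12I$ on the ball of radius $1/d$. Hence $|d\theta/dt|=|\theta-\vartheta(m)|\le Cd^{-18}$. The temperature $T_2$ is reached in time $O(\lambda)$, so $|\theta|\le d^{-17}$ until then.

At $T_2$ we thus have $\gamma/p_{0,T_2}=1+O(d^{-9})$ and $m\cdot\vartheta(m)=o(1)$. Since $F(0,T)+T\lambda$ increases in $T$, (4.5) follows. □

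### 4.3. The factorizable distributions.

In this subsection $v(x)=x$ and $\vartheta(m)=\operatorname{artanh}m$, coordinatewise. Pinsker's inequality gives $R\ge H+|m|^2/2$. We first prove three static lemmas. The first uses Wendel's sign argument [19].

**LEMMA 4.4.** *W.h.p. $F(\varphi,T)\ge-3$ for all $\varphi$ and $T$.*

PROOF. Condition on the unordered pairs of values $\{y(x),y(-x)\}$. By Lemma 4.2(i), w.h.p. we can choose $10N$ antipodal pairs whose larger level is at least $-3$. Which member of each pair is the higher one is determined by independent uniform signs.

Generic linear forms produce at most $(10e)^N$ sign patterns on these pairs. Each pattern has at most $(10e)^N$ patterns within Hamming distance $N$. So, except with probability $(100e^2/2^{10})^N\to0$, every $\varphi$ satisfies $\varphi\cdot x\ge0$ for at least $N$ of the higher members. These states alone give $F\ge-3$. □

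We use the following matrix deviation inequality ([10], Theorem 1.4). Let $A$ be an $N\times k$ matrix of independent uniform signs, let $S\subset\mathbb R^k$ be bounded, and let $G$ be a standard normal vector. With probability at least $1-e^{-a^2}$,
$$\sup_{f\in S}\big||Af|-\sqrt N\|f\|\big|\le C_0\Big(\mathbb E\sup_{f\in S}\langle G,f\rangle+a\sup_{f\in S}\|f\|\Big).$$

**LEMMA 4.5.** *Put $\|f\|_*=\sum_x|f(x)|\sqrt{J(x)}$. W.h.p., for all $f\in\mathbb R^\Omega$,*
$$\Big|\,\Big|\sum_xf(x)x\Big|-\sqrt N\|f\|\,\Big|\le\tfrac12\sqrt N\|f\|+C\|f\|_*.\tag{4.6}$$
*Consequently, for all distributions $p$ and unit vectors $z$,*
$$\sqrt N\|p\|+\mathbb E_p|z\cdot x|\le C\big(|m(p)|+\sqrt{K(p)}\big).\tag{4.7}$$

PROOF. Condition on ordered levels that satisfy Lemma 4.2(iii), and let $k=\lfloor2^{N/4}\rfloor$. States of rank above $k$ have $J\ge cN$, so they change the left side of (4.6) by at most $C\|f\|_*$. The states $x_1,\dots,x_k$ can be replaced by independent uniform ones, at a cost of $k^22^{-N}$ in probability.

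Take $S=\{f\in\mathbb R^k:\varepsilon\sqrt N\|f\|+B\|f\|_*\le1\}$ with $\varepsilon=1/(6C_0)$. For $f\in S$,
$$\langle G,f\rangle\le1+\frac{\|(|G|-B\sqrt J)_+\|}{\varepsilon\sqrt N}.$$
For a large constant $B$,
$$\mathbb E\|(|G|-B\sqrt J)_+\|^2\le\sum_xe^{-B^2J(x)/2}\le\varepsilon^2N.$$
The deviation inequality with $a=\varepsilon\sqrt N$ bounds the supremum over $S$ by $3C_0$. Homogeneity gives (4.6). For (4.7), use $f=p$ and $f=p\operatorname{sign}(z\cdot x)$, and note that $\|p\|_*\le\sqrt{K(p)}$. □

The next lemma provides a bounded field that cancels the highest levels.

**LEMMA 4.6.** *W.h.p. there is $\varphi^*$ with $|\varphi^*|\le C$ and $\int_{1/4}^{T_2}(F(\varphi^*,T)+3)\,dT\le C$.*

PROOF. Let $S=\{y>a_0\}$ for a large constant $a_0$. W.h.p. $|S|\le3Ne^{-a_0}$. For $f$ supported on $S$ we have $\|f\|_*\le\sqrt{|S|}\|f\|$, so (4.6) gives $|\sum f(x)x|\ge\sqrt N\|f\|/4$. The equations
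$$\varphi\cdot x=-y(x),\qquad x\in S,$$
therefore have a solution. The solution $\varphi^*$ of least norm satisfies $|\varphi^*|\le4\|y_+\|/\sqrt N\le C$.

Condition on any $S$ and $y|_S$ for which $\varphi^*$ exists and these bounds on $|S|$ and $|\varphi^*|$ hold. This fixes $\varphi^*$. The other levels are independent, with density at most $4Ne^{-a}/2^N$ on $a\le a_0$.

Let $w(a)=e^{4a}$ for $a\ge0$ and $w(a)=e^a/(1+a^2)$ for $a<0$. Then $w(a+a')\le w(a)e^{4|a'|}$, and $\mathbb E_ue^{8|\varphi^*\cdot x|}\le C$. Hence $\sum_xw(y(x)+\varphi^*\cdot x)$ has conditional mean and variance $O(N)$, so it is at most $CN$ w.h.p. For $1/4\le T<1$ we have $e^{a/T}\le2w(a)/(1-T)^2$, and so
$$F(\varphi^*,T)\le C+2\ln\frac1{1-T}.$$
This bound is integrable. Lemma 4.2(ii) and the conditional Markov inequality give $F(\varphi^*,T_1)\le C\lambda^2$ w.h.p. Since $F+T\lambda$ increases in $T$, a bound of the same order holds on $[1,T_2]$, an interval of length $\lambda/\sqrt N$. □

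If $\operatorname{artanh}m$ were replaced by $m$, then (4.3) would be gradient descent for the convex functions $F(\cdot,T)$ as $T$ decreases. We show that the error $\zeta:=\operatorname{artanh}m-m$ is negligible across the freezing temperature $T=1$. The proof removes one coordinate at a time, as in the cavity method [17].

**LEMMA 4.7.** *W.h.p. $\int_{1/4}^{T_2}|\zeta|\,dT\le N^{-1/2}$, and $|\varphi|\le C\lambda$ on $[1/4,T_2]$.*

PROOF. Let $1/4\le T\le T_2$ and $s:=T_1-T$, so that $N^{-1/2}\le s\le1$. For each $i$, let $\psi^i$ solve
$$d\psi^i/dT=\hat m,\qquad\psi^i(T_2)=0,$$
where $\hat m$ is the mean of $p^i:=p_{\psi^i,T}$ with its $i$th coordinate replaced by zero.

*Step 1: Bounds for all $N+1$ flows.* For $\psi^i$ define $R=H(p^i)+|\hat m|^2/2$. Since $T\,d\ln p^i/dT=\hat m\cdot x-\ln p^i+\text{const}$,
$$T\,dR/dT=\operatorname{Var}_{p^i}(\hat m\cdot x-\ln p^i)\ge0.$$
Also $dF/dT+\lambda=|\hat m|^2+H\ge R$. Thus, for $\varphi$ and for each $\psi^i$, the function $R$ is nondecreasing, $R\le dF/dT+\lambda$, $|m|^2\le2R+1$, and (4.5) holds.

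Convexity of $F(0,\cdot)$ gives
$$(T_1-T_2)(H(p_{0,T_2})-\lambda)\le F(0,T_1)-F(0,T_2)\le C\lambda^2.$$
With Lemma 4.4 we obtain
$$sR(T)\le(T_1-T_2)R(T_2)+\int_T^{T_2}R\le C\lambda^2.$$
Hence $|m|\le C\lambda/\sqrt s$ and, by integration, $|\psi^i|\le C\lambda\sqrt s$. The last bound also holds for $\varphi$ as long as $\max_j|m_j(\gamma)|\le1/2$ on $[T,T_2]$. We assume this for now.

Let $\psi$ be any of these fields and let $p=p_{\psi,T}$. By (4.2) and Lemma 4.4,
$$F(0,T_1)\ge\mathbb E_py+T_1(H(p)-\lambda),\qquad-3\le\mathbb E_py+\psi\cdot m+T(H(p)-\lambda).$$
Eliminating $H(p)$ gives $-s\,\mathbb E_py\le TF(0,T_1)+T_1(3+\psi\cdot m)\le C\lambda^2$. Since $y\le2\lambda$, we get $K(p)\le C\lambda^2/s$. By (4.7), for unit vectors $z$,
$$\sqrt N\|p\|+\mathbb E_p|z\cdot x|\le C\lambda/\sqrt s.\tag{4.8}$$

*Step 2: The removed coordinate.* Condition on the unordered pair of levels on each edge of the cube in direction $i$. Because the $i$th coordinate of $\psi^i$ is zero, this determines $\psi^i$ and $\|p^i\|$ at all temperatures. Then $m_i(p^i)$ is a sum of independent signs whose squared coefficients add up to at most $\|p^i\|^2$. By Hoeffding's inequality, $|m_i(p^i)|\le\lambda\|p^i\|$ except with probability $2e^{-\lambda^2/2}$.

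Take a union over $i$ and over a temperature grid of mesh $N^{-4}$. Since $|d\ln p^i/dT|\le CN^2$, w.h.p.
$$|m_i(p^i)|\le C\lambda^2/\sqrt{Ns}\qquad\text{for all }i\text{ and }T.\tag{4.9}$$

*Step 3: Comparison.* Convexity gives $(\varphi-\psi^i)\cdot(m(\gamma)-m(p^i))\ge0$. Therefore
$$|\varphi-\psi^i|(T)\le N^{-10}+\int_T^{T_2}\big(|\zeta|+|m_i(p^i)|\big).\tag{4.10}$$
Next, if $p'=pe^\Delta/Z$, then $\sum|p-p'|\le2\max(\mathbb E_p|\Delta|,\mathbb E_{p'}|\Delta|)$. Indeed, for $Z\le1$ we have $p'\ge p(1-|\Delta|)$, and otherwise the roles can be exchanged.

Consider the largest interval $[T,T_2]\subset[1/4,T_2]$ on which
$$\max_i|m_i(\gamma)|\le\tfrac12,\qquad\max_i|\varphi-\psi^i|\le N^{-2/5}.\tag{4.11}$$
It is nonempty by Lemma 4.3. On this interval, (4.8), (4.9) and the preceding observation give
$$\max_i|m_i(\gamma)|\le C\lambda N^{-2/5}s^{-1/2}\le C\lambda N^{-3/20}.$$
It follows that $|\zeta|\le|m|\max_im_i^2\le C\lambda^3N^{-4/5}s^{-3/2}$, and so $\int|\zeta|\le C\lambda^3N^{-11/20}\le N^{-1/2}$. Now (4.10) gives $|\varphi-\psi^i|\le C\lambda^2N^{-1/2}$. Both inequalities in (4.11) are therefore strict, and the interval extends to $1/4$. □

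PROOF OF THEOREM 3.3. We work on the events of the preceding lemmas.

*Passage through the freezing temperature.* By convexity,
$$\frac d{dT}\,\frac{|\varphi-\varphi^*|^2}2\ge F(\varphi,T)-F(\varphi^*,T)-|\varphi-\varphi^*||\zeta|.$$
Integrate from $T$ to $T_2$ and use Lemmas 4.4, 4.6 and 4.7. This gives $|\varphi|\le C$ on $[1/4,T_2]$ and $\int_{1/4}^{T_2}(F(\varphi,T)+3)\,dT\le C$. Hence there is $T_3\in[1/4,1/2]$ with
$$|\varphi(T_3)|\le C,\qquad F(\varphi(T_3),T_3)\le C.\tag{4.12}$$

*Low temperatures.* Let $0<T\le T_3$. The Gibbs inequality and Lemma 4.2(iii) give
$$H(\gamma)-\lambda\le C+\tfrac32K(\gamma),\qquad\mathbb E_\gamma y_+\le C\sqrt N\|\gamma\|.$$
Insert these into the equality case of (4.2), and use $F\ge-3$ and $T\le1/2$. We obtain
$$\tfrac14K(\gamma)\le C+C\sqrt N\|\gamma\|+|\varphi||m|.$$
Together with (4.7), this yields
$$K(\gamma)+N\|\gamma\|^2\le C(1+|m|^2+|\varphi|^2).\tag{4.13}$$
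Since $H(\gamma)\ge-\ln\|\gamma\|^2$,
$$\lambda-H(\gamma)\le C+\ln(1+|m|^2)+\ln(1+|\varphi|^2).\tag{4.14}$$

Put $W=m\cdot\operatorname{artanh}m\ge|m|^2$. By (4.4) and (4.14),
$$dF/dT\ge W/2-C-\ln(1+|\varphi|^2).$$
With $M=\max_{[T,T_3]}|\varphi|$, it follows from (4.12) and Lemma 4.4 that $\int_T^{T_3}W\le C+\ln(1+M^2)$. Separating the coordinates with $|m_i|\le1/2$ from the others gives
$$|\operatorname{artanh}m|\le2|m|+2W\le1+3W.$$
So (4.3) implies $M\le C+3\ln(1+M^2)$. Thus $|\varphi|\le C$ on all of $(0,T_3]$.

*The limit.* Let $R_\infty=L-D_{\mathcal F}(p_\infty)$. By monotonicity, (4.4) and (4.12),
$$T_3(R_\infty-\lambda)\le\int_0^{T_3}(R-\lambda)\,dT\le C.$$
Hence $R_\infty\le\lambda+C$. At $p_\infty$, (4.14) now gives
$$|m|^2/2\le R_\infty-H(p_\infty)\le C+\ln(1+|m|^2),$$
so $|m(p_\infty)|\le C$. By (4.13), $K(p_\infty)\le C$ and $\|p_\infty\|^2\le C/N$.

The Cauchy–Schwarz inequality and Theorem 3.1(iv) give (i). Next, $R_\infty\ge H(p_\infty)\ge\lambda-C$, which completes (ii). Part (iii) follows from Markov's inequality and $\ln(r/N)\le CJ(x_r)$. □

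### 4.4. Interaction models of bounded order.

The proof has a dynamical and a static part. The first shows that the limit lives on states of small rank and shares its mean with a distribution of nearly maximal entropy. The second shows that such a distribution must have many states.

**LEMMA 4.8.** *For the Gaussian start there is a constant $C_1$ such that, with $\kappa:=C_1\lambda^2$, the following holds w.h.p. We have $D_{\mathcal E}(p_\infty)\ge L-\kappa$, and $p=p_\infty$ satisfies, for some distribution $q$,*
$$m(p)=m(q),\qquad D(q\|u)\le\kappa,\qquad\sum_rp(x_r)\ln(er)\le\kappa.\tag{4.15}$$

PROOF. For integers $1\le j\le b^2$, the explicit density gives $2^N\mathbb P(y\ge-j)\ge e^{j/2}$. A fixed set $S$ with $u(S)\ge N(d+2)e^{-j/2}$ therefore misses $\{y\ge-j\}$ with probability at most $e^{-N(d+2)}$. There are at most $2^{N(d+2)}$ sets of the form $\{\varphi\cdot v>a\}$. So w.h.p. this happens for none of them and for no $j$.

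Put $M(\varphi)=\max_x(y+\varphi\cdot v)$. The set $\{\varphi\cdot v>M(\varphi)+j\}$ misses $\{y\ge-j\}$. It is empty for $j\ge3b^2$, since w.h.p. $y\ge-3b^2$. Consequently,
$$u\{\varphi\cdot v>M(\varphi)+a\}\le CNd\,e^{-a/6}\qquad\text{for all }\varphi\text{ and }a\ge0.$$
Integration gives
$$0\le8\Lambda(\varphi/8)\le M(\varphi)+C\lambda\le F(\varphi,T)+T\lambda+C\lambda.$$

Along the process, (4.4) and (4.5) give $F+T\lambda\le C\lambda^2$ for $T\le T_2$. Hence $\Lambda(\varphi/8)\le C\lambda^2$, $F\ge-C\lambda$ and $\int_{1/2}^1R\le C\lambda^2$. For $T\le1/2$ we conclude that $R\le C\lambda^2$. The Gibbs inequality then gives
$$\varphi\cdot m\le8D(\pi(\gamma)\|u)+8\Lambda(\varphi/8)\le C\lambda^2.$$
The equality case of (4.2) yields $\mathbb E_\gamma y\ge-C\lambda^2$, so $K(\gamma)\le C\lambda^2$. Let $T\to0$, take a limit point $q$ of $\pi(\gamma)$, and use $\ln(r/N)\le CJ(x_r)$. □

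We need two standard facts. By hypercontractivity ([15], Theorem 9.23), for unit vectors $z\in\mathbb R^d$ and $\eta\ge(2e)^{n/2}$,
$$u\{|z\cdot v|\ge\eta\}\le\exp(-c\eta^{2/n}).\tag{4.16}$$
By Sudakov's inequality ([18], Section 7.4), a set $B\subset\mathbb R^d$ with $\mathbb E\sup_{z\in B}G\cdot z\le w$ has an $\varepsilon$-net of size at most $\exp(Cw^2/\varepsilon^2)$.

The next proof also borrows the perceptron argument [14], Maurey's random rounding, and the splitting of sums of independent vectors used in [2].

**LEMMA 4.9.** *W.h.p. every $p$ that satisfies (4.15) for some $q$ gives mass at most $C/\lambda$ to $\{x:p(x)>\lambda^{7n}/d\}$.*

PROOF. Call a state *high* if its rank is at most $e^{\lambda^3}$. By (4.15), the other states have mass at most $C/\lambda$. The states at any $N^{O(1)}$ prescribed ranks have joint density at most $2$ with respect to independent uniform states. In the union bounds below we may therefore treat them as independent.

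*Step 1: Few high states share a direction.* We claim that w.h.p.
$$\#\{x\text{ high}:|z\cdot v(x)|\ge\eta\}\le Cd/\eta^2\qquad\text{for all }|z|=1,\ \eta\ge\lambda^{2n}.\tag{4.17}$$
It suffices to treat $\eta=2^i\lambda^{2n}\le\sqrt d$ and the set $S$ of high states with $z\cdot v\ge\eta$. Let $t=\lfloor3d/\eta^2\rfloor$ and suppose that $|S|\ge2t$.

Start from $w=0$, and add $v(x)$ to $w$ whenever some $x\in S$ has $w\cdot v(x)\le d$. After $j$ additions, $j\eta\le|w|\le\sqrt{3jd}$. So the procedure stops after at most $t$ additions, with $w\cdot v>d\ge\eta|w|/3$ on $S$.

Thus at most $t$ high states determine a unit vector that has inner product at least $\eta/3$ with $t$ further high states. By (4.16), this has probability at most $2t\exp(2t\lambda^3-ct\lambda^4)$. Summing over $\eta$ proves the claim.

*Step 2: Short descriptions.* For $\alpha=2^i\lambda^{7n}/d<1$, $i\ge0$, consider the class of high states with $\alpha<p(x)\le2\alpha$. Let $k$ be its size. There are $O(\lambda)$ classes, so it suffices to exclude $k\alpha\ge\lambda^{-2}$. Assume this inequality, note that $d/k\ge d\alpha\ge\lambda^{7n}$, and put
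$$\varepsilon:=\alpha\sqrt{kd}/24,\qquad\text{so that}\quad\kappa d/\varepsilon^2\le Ck\lambda^6.$$
We make three approximations, each with error at most $\varepsilon$.

First, let $B=\{m(q):D(q\|u)\le\kappa\}$. For $a>0$ and $z\in B$ we have $aG\cdot z\le\kappa+\Lambda(aG)$, and $\mathbb E\Lambda(aG)\le a^2d/2$. Hence $\mathbb E\sup_BG\cdot z\le\sqrt{2\kappa d}$. Replace $m(q)$ by a point $m'$ of a fixed $\varepsilon$-net of size $\exp(Ck\lambda^6)$.

Second, let $h=\varepsilon^2/(3\kappa d)$. For ranks $r$ outside the class, round $p(x_r)$ independently and without bias to an adjacent integer multiple $\tilde p_r=n_rh\ln(er)$ of $h\ln(er)$. Then
$$\mathbb E\Big|\sum_r(\tilde p_r-p(x_r))v(x_r)\Big|^2\le dh\kappa=\varepsilon^2/3,\qquad\mathbb E\sum_r\tilde p_r\le1.$$
So some outcome has error at most $\varepsilon$ and $\sum n_r\ln(er)\le3/h$. The number of such sequences $(n_r)$ is at most
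$$e^{6/h}\prod_r(1-(er)^{-2})^{-1}\le\exp(Ck\lambda^6),$$
and each has $N^{O(1)}$ nonzero terms.

Third, round the $k$ weights in the class to multiples $c_1,\dots,c_k\in[\alpha,2\alpha]$ of $\alpha/d$. The error is at most $k\alpha/\sqrt d\le\varepsilon$.

A *description* consists of the ranks in the class, the $c_a$, the $n_r$ and $m'$. For given $\alpha$ and $k$, it belongs to a nonrandom list of size $\exp(Ck\lambda^6)$. Let $V_1,\dots,V_k$ be the values of $v$ on the class. Since $m(p)=m(q)$,
$$\Big|\sum_ac_aV_a-m_0\Big|\le\frac{\alpha\sqrt{kd}}8,\qquad m_0:=m'-\sum_r\tilde p_rv(x_r).\tag{4.18}$$

*Step 3: A fixed description is unlikely.* Fix a description, and suppose that (4.17) and (4.18) hold. Let $z_0$ be a unit vector, determined by $m_0$, with $m_0\in\mathbb Rz_0$. Let $P$ be the projection onto $z_0^\perp$. Put
$$S_I=\sum_{a\in I}c_aPV_a,\qquad\eta=\sqrt{d/k}/32.$$
We claim that for some $I\subset\{1,\dots,k\}$, at least $ck$ indices $a\notin I$ satisfy $|z_I\cdot V_a|\ge\eta$. Here $z_I=S_I/|S_I|$ if $S_I\ne0$, and $z_I=z_0$ otherwise.

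If at least half of the indices have $(z_0\cdot V_a)^2>d/2$, take $I=\varnothing$. Otherwise $\sum|PV_a|^2\ge kd/4$. A uniformly random $I$ then has $\mathbb E|S_I|^2\ge\alpha^2kd/16$, so we can choose $I$ with $|S_I|\ge\alpha\sqrt{kd}/4$. By (4.18), $|S_I+S_{I^c}|\le\alpha\sqrt{kd}/8$. Therefore
$$\sum_{a\notin I}|z_I\cdot V_a|\ge\sqrt{kd}/16=2k\eta.$$
The terms below $\eta$ contribute at most $k\eta$. If there are $j$ other terms, (4.17) bounds their sum by $C\sum_{i\le j}\sqrt{d/i}\le C\sqrt{jd}$. Hence $j\ge ck$, as claimed.

For independent uniform states, $z_I$ is independent of $(V_a)_{a\notin I}$. Apply (4.16) and take a union over $I$ and over the set of these $j$ indices. The event in the claim has probability at most
$$2\cdot4^k\exp\big(-ck(d/k)^{1/n}\big)\le\exp(-ck\lambda^7).$$
The sum over all descriptions, all $k\ge1$ and all $\alpha$ tends to zero. □

PROOF OF THEOREM 3.4. By Lemmas 4.8 and 4.9, w.h.p.
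$$H(p_\infty)\ge(1-C/\lambda)\ln(d/\lambda^{7n})\ge\ln d-7n\ln\lambda-C.$$
The other assertions follow from Theorem 3.1(iv), Lemma 4.8 and $D_{\mathcal E}\le L-H$. □

### 4.5. The applications.

PROOF OF COROLLARY 3.5. W.h.p. the support of $p_\infty$ has at most $d+1$ elements and contains at least $k$ high states. Here $k=\lceil cN\rceil$ by Theorem 3.3(i) and (iii), respectively $k=\lceil cd/\lambda^{7n}\rceil$ by Lemmas 4.8 and 4.9. A fixed set of at most $d+1$ states contains $k$ high states with probability at most
$$\big((d+1)e^{\lambda^3}2^{-N}\big)^k\le2^{-Nk/2}.$$
The support of a member of $\overline{\mathcal E^*}$ is the preimage of a face of the polytope spanned by its sufficient statistics. Such a face is determined by at most $\dim\mathcal E^*+1$ states. Hence $2^{N(\dim\mathcal E^*+1)}2^{-Nk/2}\ge1/4$ for large $N$. □

PROOF OF COROLLARY 3.6. By Theorem 3.1(iv), $v(\Sigma)$ is affinely independent. Extend its barycentric coordinates to affine functions $a_\omega$, $\omega\in\Sigma$, on $\mathbb R^d$. The nonnegative polynomial
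$$Q(z)=\operatorname{dist}(z,\operatorname{aff}v(\Sigma))^2+\sum_{\omega\ne\omega'}a_\omega(z)^2a_{\omega'}(z)^2$$
vanishes exactly on $v(\Sigma)$. As $v$ is injective, $Q\circ v$ vanishes exactly on $\Sigma$. It has degree at most $4n$.

For $q'\in\mathcal F^{(n)}$, the distributions proportional to $q'e^{-jQ\circ v}$ lie in $\mathcal F^{(4n)}$ and tend to $q'(\cdot\mid\Sigma)$ as $j\to\infty$. Now let $q'$ tend to the point $q$ of Theorem 3.1(ii). □

PROOF OF COROLLARY 3.7. A cycle gives an affine dependence, so for almost every $p_0$ the support of $p=p_\infty$ is a forest. Let $I$ be its mutual information and let $p_1,p_2$ be its marginals. By Theorem 3.1(ii), $p(i,j)=e^Ip_1(i)p_2(j)$ on the support.

Each component has a leaf, say $i\in\Omega_1$ with neighbor $j$. Then $p(i,j)=p_1(i)$, so $p_2(j)=e^{-I}$. Every neighbor $i'$ of $j$ therefore has $p(i',j)=p_1(i')$ and is also a leaf. The component is thus a star of mass $e^{-I}$, and $I=\ln k$.

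Conversely, on a vertex-disjoint union of stars the mutual information equals the entropy of the star masses. Equal masses maximize it. If all vertices are covered, such a maximizer is projectable, and Proposition 3.2 applies. □
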